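# Lazy-Walk Universality at Finite Depth: Sharp Limits for Aggregation Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregation dispersion of Ed-dib and Aboussalah diagnoses oversmoothing from the lazy random walk alone. Their universality theorem supports this choice: operators comparable to the lazy walk have comparable decay rates as the depth tends to infinity. We determine how far this extends to finite depth, by comparing when two dispersion curves on the same $n$-node graph pass fixed thresholds, with a fixed slack between the thresholds. We prove that: (i) for every fixed $\varepsilon\in(0,1/2]$, there are dense graphs on which the lazy-walk dispersion is near $0$ at constant depth, yet lowering some edge weights from $1$ to $1-\varepsilon$ keeps it near $1$ for $\Omega(n)$ layers; (ii) this is the worst case, since comparable reversible operators with non-negative spectrum delay collapse by a factor $O(\bar d\log(en/\bar d))=O(n)$, where $\bar d$ is the mean degree; (iii) the critical size of such a weight change is $1/\sqrt{\log n}$: asymptotically smaller changes preserve the whole curve, and asymptotically larger ones can delay collapse by a factor $n^{1-o(1)}$; and (iv) for the residual GCN operator the delay is $O(\sqrt{\log n})$, which is attained at small thresholds. The estimate behind (iii) also answers a question of Hermon and Peres on the sensitivity of mixing times.

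## 1 Introduction

A message-passing neural network (MPNN) updates each node of a graph by averaging over its neighbors. When the averaging is given by a row-stochastic matrix $\mathbf T$, the row $\mathbf T^k_u$ records how much each node contributes to $u$ after $k$ layers. Oversmoothing sets in when these rows become alike. Ed-dib and Aboussalah (2026) quantify this with the Hellinger distance $H$, through the *aggregation dispersion*

$$
\mathcal D^{\mathbf T}_k=\frac1{n^2}\sum_{u,v}H^2(\mathbf T^k_u,\mathbf T^k_v).
$$

Their main diagnostic uses one operator for all architectures, the lazy walk $\mathbf P$. Its theoretical support is their *lazy-walk universality theorem* (Theorem E.4). For reversible $\mathbf T$ comparable to $\mathbf P$, under spectral side conditions, it bounds $\lim_{k\to\infty}\log\mathcal D_k^{\mathbf T}/\log\mathcal D_k^{\mathbf P}$ from both sides. This limit describes depths at which both curves are already close to zero. A diagnostic is needed earlier, while the curve is falling. We ask whether the lazy walk also predicts when that fall occurs.

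The obstacle is a mismatch of weights. Dispersion counts all nodes equally, whereas conductance comparisons weight them by degree. Most nodes can therefore lie in a region of negligible stationary mass, and a slight change of weights can redirect the walks that leave it.

**Contributions.** We answer the question in three parts. *First* (§5.1–5.2), we construct graphs on which an arbitrarily small fixed change of edge weights delays collapse by a factor $\Omega(n)$. A matching upper bound holds under conditions (C1)–(C4) of the universality theorem. *Second* (§5.3), we show that lowering edge weights by a relative amount $\varepsilon$ moves each walk distribution by $O(\varepsilon\sqrt{\log n})$ in total variation, uniformly in depth. Our construction shows that this scale is critical. *Third* (§5.4), we show that the worst-case delay for the residual GCN operator is $\Theta(\sqrt{\log n})$ at small fixed thresholds.

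## 2 Related Work

Our question comes from the oversmoothing literature, and the closest results concern the sensitivity of Markov chains.

**Oversmoothing.** Li et al. (2018) identified the phenomenon, and Oono and Suzuki (2020) proved exponential convergence at a spectral rate. Wu et al. (2023) gave a finite-depth analysis on stochastic block models. Ed-dib and Aboussalah (2026) bound $\mathcal D_k$ on both sides using the spectral gap. Their prefactors depend on the graph, so these bounds do not compare two operators at a fixed threshold.

**Sensitivity of mixing times.** Ding and Peres (2013) showed that bounded changes of edge weights can change the order of the mixing time. Hermon and Peres (2018) obtained the optimal factor $\Theta(\log n)$. Hermon and Kozma (2020) obtained a factor $\log\log\log n$ on Cayley graphs, and for average starting points on bounded-degree graphs. These constructions use the sensitivity of the exit distribution of a binary tree, an idea of Lyons (1987) and Benjamini (1991), and so does Theorem 5.1. Our factor is exponentially larger than the optimal one for mixing times, because dispersion can collapse long before stationarity. Bounded changes of holding probabilities preserve the mixing time of a lazy reversible chain up to constants (Peres and Sousi, 2015). Theorem 5.7 shows that this fails for dispersion.

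**Perturbation bounds.** The standard bound that is uniform in time is of order $\varepsilon$ times the mixing time (Mitrophanov, 2005). For the reversible perturbations studied here, Theorem 5.5 replaces the mixing time by $\sqrt{\log n}$. This resolves the problem posed in Remark 1.10 of Hermon and Peres (2018).

**Entropy and analytic methods.** Bounding Hellinger-type increments by entropy increments goes back to Erschler and Karlsson (2010) and Benjamini et al. (2015). We combine it with the Markov-type inequality for Hilbert space (Ball, 1992) and a bound that accounts for density. Lemma A.1 is a discrete, edge-by-edge form of $L^p$ contractivity for complex parameters (Weissler, 1979; Liskevich and Perelmuter, 1995). The reduction to two points appears in Kriegler (2011), and Carbonaro and Dragičević (2020) treat complex coefficients in the continuum.

## 3 Setup

### 3.1 Graphs and Propagation

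Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, $m$ edges, degrees $d_v$ and mean degree $\bar d=2m/n$. With adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, the lazy walk is $\mathbf P=\frac12(\mathbf I+\mathbf D^{-1}\mathbf A)$. Its stationary distribution is $\pi_v=d_v/2m$. We write $\|\mathbf M\|_\infty=\max_u\sum_v|M_{uv}|$. Logarithms are natural.

### 3.2 Admissible Operators

Fix $0<\alpha\le1\le\beta$ and $\rho\ge1$. We call $\mathbf T$ *admissible* if it satisfies the following conditions of Ed-dib and Aboussalah.

- **(C1)** $\mathbf T$ is row-stochastic, irreducible and reversible with stationary distribution $\mu$. Its off-diagonal entries are supported on $E$.
- **(C2)** $\rho^{-1}\pi_v\le\mu_v\le\rho\pi_v$ for all $v$.
- **(C3)** $\alpha\pi_uP_{uv}\le\mu_uT_{uv}\le\beta\pi_uP_{uv}$ on every edge.
- **(C4)** The spectrum of $\mathbf T$ is non-negative.

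Two families will be used. For $0<\varepsilon\le1/2$, an *$\varepsilon$-damping* of $\mathbf P$ has entries

$$
T_{uv}=\frac{w_{uv}}{2d_u},\qquad w_{uv}=w_{vu}\in[1-\varepsilon,1],
$$

on edges, with the remaining mass on the diagonal. It is admissible with $\alpha=1-\varepsilon$ and $\beta=\rho=1$. The universality theorem applies to it and gives $\lim_k\log\mathcal D^{\mathbf T}_k/\log\mathcal D^{\mathbf P}_k=1-O(\varepsilon)$.

The *residual GCN operator*, which Ed-dib and Aboussalah also study, is

$$
\mathbf K=\tfrac12\bigl(\mathbf I+(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)\bigr).
$$

It differs from $\mathbf P$ only in how long it waits at each node:

$$
\mathbf I-\mathbf K=\operatorname{diag}\Bigl(\frac{d_v}{d_v+1}\Bigr)(\mathbf I-\mathbf P).\tag{1}
$$

### 3.3 The Hellinger Distance and Dispersion

We use $H^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$. For a row-stochastic matrix $\mathbf M$, put $\mathcal D(\mathbf M)=n^{-2}\sum_{u,v}H^2(\mathbf M_u,\mathbf M_v)$, so that $\mathcal D_k^{\mathbf T}=\mathcal D(\mathbf T^k)$. This is the variance of $\sqrt{\mathbf M_u}$ for uniform $u$. The sequence $\mathcal D_k^{\mathbf T}$ is non-increasing (Ed-dib and Aboussalah, Theorem 5.2).

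## 4 The Collapse Depth

**Definition 4.1 (Collapse depth and delay).** Let $\tau_{\mathbf T}(\delta)=\min\{k\ge1:\mathcal D_k^{\mathbf T}\le\delta\}$. For thresholds $0<\delta<\delta'<1$, the *delay* of $\mathbf T$ is $\tau_{\mathbf T}(\delta')/\tau_{\mathbf P}(\delta)$.

The slack between the thresholds prevents a plateau at exactly $\delta$ from deciding the comparison. Our upper bounds use the following lemma.

**Lemma 4.2 (Transfer).** For row-stochastic $\mathbf M,\mathbf M'$,

$$
\Bigl|\sqrt{\mathcal D(\mathbf M)}-\sqrt{\mathcal D(\mathbf M')}\Bigr|^2\le\operatorname{err}(\mathbf M,\mathbf M'):=\frac2n\sum_uH^2(\mathbf M_u,\mathbf M'_u)\le\|\mathbf M-\mathbf M'\|_\infty .
$$

Consequently, for row-stochastic $\mathbf S,\mathbf T$,

$$
\sqrt{\mathcal D_t^{\mathbf T}}\le\sqrt{\mathcal D_k^{\mathbf S}}+\sqrt{\operatorname{err}(\mathbf T^t,\mathbf S^k\mathbf T^t)}.\tag{2}
$$

**Interpretation.** Collapse passes from $\mathbf S$ to $\mathbf T$ once $k$ preliminary steps of $\mathbf S$ barely affect the outcome of $t$ steps of $\mathbf T$.

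## 5 Theoretical Analysis

We first determine the largest delay among admissible operators. We then find how small a perturbation must be to cause none, and finally turn to residual GCN. Proofs are in Appendix B.

### 5.1 A Linear Separation

**Theorem 5.1 (Separation).** For every $\delta\in(0,1/2)$ there are $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$ and $B=e^{C/\varepsilon^2}$, and let $n,s$ be integers with $B\sqrt n\le s\le cn$. Then some $n$-node graph with $s^2/n\le\bar d\le Cs^2/n$ has an $\varepsilon$-damping $\mathbf T$ such that

$$
\mathcal D_k^{\mathbf P}\le\delta\quad\text{for all }k\ge Bn/s,
\qquad
\mathcal D_k^{\mathbf T}\ge1-\delta\quad\text{for all }k\le cs .
$$

On another such graph, the same holds with $\mathbf P$ and $\mathbf T$ exchanged.

For fixed $\varepsilon$ and $\delta$, the two depths differ by a factor $\Omega(\bar d)$. With $s=\lfloor cn\rfloor$, the lazy walk collapses at a depth independent of $n$, while $\mathbf T$ stays almost maximally dispersed for $\Omega(n)$ layers. The two operators have the same stationary distribution, and their asymptotic rates agree within a factor $1-O(\varepsilon)$.

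**Remark 5.2 (Representations).** The separation is also visible in features. All but a $\delta$ fraction of the nodes fall into classes $1,\dots,q$. There is a feature matrix $\mathbf X$ such that, for $Bn/s\le k\le cs$ and $u$ in class $i$, the row $(\mathbf T^k\mathbf X)_u$ is within $\delta$ of $e_i$, while $(\mathbf P^k\mathbf X)_u$ is within $\delta$ of $0$.

### 5.2 The Matching Upper Bound

The next theorem is a finite-depth form of universality. It does not involve the spectral gap.

**Theorem 5.3 (Finite-depth comparison).** If $\mathbf S$ and $\mathbf T$ are admissible, then for all $k,t\ge1$,

$$
\sqrt{\mathcal D_t^{\mathbf T}}\le\sqrt{\mathcal D_k^{\mathbf S}}+2\rho\sqrt{\frac\beta\alpha\cdot\frac kt\cdot\bar d\log\frac{en}{\bar d}} .
$$

The factor $\bar d$ pays for the mismatch between uniform and stationary weights. The logarithm bounds the information that a long walk retains about its start. It becomes a constant on dense graphs, which makes the worst case tight.

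**Corollary 5.4 (Worst-case delay).** Fix $0<\delta<\delta'<1$, $0<\alpha<1\le\beta$ and $\rho\ge1$. The largest delay of an admissible operator on a graph with at most $n$ nodes is $\Theta(n)$.

### 5.3 The Critical Perturbation Size

Theorem 5.1 needs $\varepsilon$ to be at least of order $1/\sqrt{\log n}$. No construction can do better.

**Theorem 5.5 (Stability at all depths).** For every $\varepsilon$-damping $\mathbf T$ and every $k\ge0$,

$$
\Bigl|\sqrt{\mathcal D_k^{\mathbf T}}-\sqrt{\mathcal D_k^{\mathbf P}}\Bigr|^2\le\|\mathbf T^k-\mathbf P^k\|_\infty\le7\varepsilon\sqrt{\log n}.
$$

Together, Theorems 5.1 and 5.5 give a dichotomy. If $\varepsilon\sqrt{\log n}\to0$, the two curves agree up to $o(1)$ at all depths on all graphs. If $\varepsilon\sqrt{\log n}\to\infty$, then $B=n^{o(1)}$ and the delay can be $n^{1-o(1)}$.

The estimate also applies to the usual worst-start total-variation mixing time $t_{\rm mix}$, taken at threshold $1/4$.

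**Corollary 5.6 (Mixing times).** Give the edges conductances $c_{uv}\in[1,1+\varepsilon]$, and let $\mathbf W$ be the lazy walk with $W_{uv}=c_{uv}/(2\sum_xc_{ux})$ on edges. If $\varepsilon\sqrt{\log n}\le1/100$, then

$$
\tfrac16\,t_{\rm mix}(\mathbf P)\le t_{\rm mix}(\mathbf W)\le6\,t_{\rm mix}(\mathbf P).
$$

Hermon and Peres (2018, Remark 1.10) change the order of the mixing time on bounded-degree graphs with $\varepsilon\sqrt{t_{\rm mix}}$ diverging arbitrarily slowly. They ask how small $\varepsilon$ can be, and whether the exponent $1/2$ can be exceeded. Such graphs have $t_{\rm mix}=\Omega(\log n)$, so Corollary 5.6 rules out every $\varepsilon=o(t_{\rm mix}^{-1/2})$. Their exponent is therefore optimal.

### 5.4 From General Operators to Residual GCN

By (1), the operators $\mathbf K$ and $\mathbf P$ follow the same routes at different speeds. This excludes the mechanism of Theorem 5.1, but differences in timing can still separate nodes.

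**Theorem 5.7 (Residual GCN).**

(i) **Upper bound.** On every graph, for all $k,t\ge1$,

$$
\sqrt{\mathcal D_t^{\mathbf K}}\le\sqrt{\mathcal D_k^{\mathbf P}}+\bigl(10k\sqrt{\log n}/t\bigr)^{1/2}.
$$

The same holds with $\mathbf K$ and $\mathbf P$ exchanged.

(ii) **Lower bound.** For every large $t$ there is a graph with $\log n=\Theta(t)$ on which

$$
\mathcal D_t^{\mathbf K}\ge10^{-4},\qquad \mathcal D_k^{\mathbf P}\le C\sqrt t/k+o(1)\quad\text{for all }k\ge1 .
$$

Here $C$ is absolute, and the $o(1)$ term tends to zero as $t\to\infty$, uniformly in $k$.

In particular, for fixed $0<\delta<\delta'<10^{-4}$, the largest delay of $\mathbf K$ on graphs with at most $n$ nodes is $\Theta(\sqrt{\log n})$.

## 6 Conclusion

At finite depth, the reliability of the lazy walk as a surrogate depends on how the true operator differs from it. Conditions (C1)–(C4) permit a delay of order exactly $n$. Residual GCN permits a delay of order $\sqrt{\log n}$, attained at small thresholds. Dampings of size $o(1/\sqrt{\log n})$ preserve the entire curve. On graphs of bounded mean degree, Theorem 5.3 limits the delay to $O(\log n)$, and we do not determine whether this is sharp.

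## A Preliminaries

### A.1 Standard facts

The function $H^2$ is jointly convex and satisfies the data-processing inequality. Moreover,

$$
H^2\le\mathrm{TV}\le\sqrt2H,\qquad 1-H^2\le\sqrt{1-\mathrm{TV}^2},\qquad 2H^2\le\mathrm{KL}.\tag{3}
$$

Consider a walk on a finite electrical network, started at $u$ and stopped on hitting a set $Z$. Send a unit current from $u$ to $Z$, with $Z$ held at voltage zero. The expected net number of crossings of an edge equals its current. The expected number of visits to $y\notin Z$ equals the voltage at $y$ times the total conductance at $y$ (Lyons and Peres, 2016, Chapter 2). Every voltage is at most the effective resistance from $u$ to $Z$.

We also use the two-point inequality of Bonami (1970). For $p\ge2$, $\lambda=(p-1)^{-1/2}$ and real $x,y$,

$$
\Bigl(\tfrac12|x+\lambda y|^p+\tfrac12|x-\lambda y|^p\Bigr)^{1/p}\le\Bigl(\tfrac12|x+y|^2+\tfrac12|x-y|^2\Bigr)^{1/2}=\bigl(|x|^2+|y|^2\bigr)^{1/2}.\tag{4}
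$$

It holds for complex $x,y$ too. Indeed, $x\pm\lambda y$ are convex combinations of $x+y$ and $x-y$. Replacing these two numbers by their moduli cannot decrease the left side and preserves the right side.

### A.2 Complex edge weights

**Lemma A.1 (Complex contraction).** Let $\mathbf N$ be row-stochastic and reversible with respect to a distribution $\mu$ with $\min_v\mu_v\ge n^{-3}$. Put $r=(3\log n)^{-1/2}$. For complex numbers $\omega_{uv}=\omega_{vu}$ of modulus at most $r$, define

$$
(\mathbf M[\omega]f)(u)=\sum_vN_{uv}\Bigl(\frac{1+\omega_{uv}}2f(u)+\frac{1-\omega_{uv}}2f(v)\Bigr).
$$

Then $\|\mathbf M[\omega]^k\|_\infty\le e$ for all $k\ge0$.

*Proof.* Take $p=3\log n$, so that $r\le\lambda$. For $|z|\le r$, apply (4) with $zy/\lambda$ in place of $y$, and then bound the $2$-mean by the $p$-mean:

$$
\Bigl(\tfrac12|x+zy|^p+\tfrac12|x-zy|^p\Bigr)^{1/p}\le\bigl(|x|^2+|y|^2\bigr)^{1/2}\le\Bigl(\tfrac12|x+y|^p+\tfrac12|x-y|^p\Bigr)^{1/p}.\tag{5}
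$$

By Jensen's inequality,

$$
\|\mathbf M[\omega]f\|_{L^p(\mu)}^p\le\sum_{u,v}\mu_uN_{uv}\Bigl|\frac{f(u)+f(v)}2+\omega_{uv}\frac{f(u)-f(v)}2\Bigr|^p .
$$

The terms $(u,v)$ and $(v,u)$ have equal weights. Averaging them and applying (5) bounds the sum by $\|f\|_{L^p(\mu)}^p$. Thus $\mathbf M[\omega]$ is a contraction of $L^p(\mu)$. If $|f|\le1$, it follows that $|(\mathbf M[\omega]^kf)(u)|\le\mu_u^{-1/p}\le e$. ∎

**Lemma A.2 (One extra layer).** Let $\mathbf M$ be row-stochastic and reversible, with diagonal entries at least $1/2$ and stationary probabilities at least $n^{-3}$. Then

$$
\|(\mathbf I-\mathbf M)\mathbf M^t\|_\infty\le\frac{5\sqrt{\log n}}{t+1}\qquad(t\ge0).
$$

*Proof.* Apply Lemma A.1 with $\mathbf N=2\mathbf M-\mathbf I$ and $\omega\equiv z$. For $|f|\le1$, the polynomial

$$
F(z)=\bigl((\mathbf M+z(\mathbf I-\mathbf M))^{t+1}f\bigr)(u)
$$

is bounded by $e$ on $|z|\le r$. Cauchy's estimate gives

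$$
(t+1)\,\bigl|((\mathbf I-\mathbf M)\mathbf M^tf)(u)\bigr|=|F'(0)|\le e/r\le5\sqrt{\log n}.\qquad∎
$$

## B Proofs of main results

The proofs follow the order of the main text.

### B.1 Lemma 4.2: transfer

*Proof.* The quantity $\sqrt{\mathcal D(\mathbf M)}$ is the $L^2$ norm of the centered function $u\mapsto\sqrt{\mathbf M_u}$ under the uniform measure. Centering is an orthogonal projection, so the triangle inequality gives the first bound. The second follows from $H^2\le\mathrm{TV}$. Data processing gives $\mathcal D(\mathbf S^k\mathbf T^t)\le\mathcal D(\mathbf S^k)$, and (2) follows. ∎

### B.2 Theorem 5.1: separation

*Proof.* Set

$$
q=\lceil100/\delta^2\rceil,\qquad R=\lceil392\,\varepsilon^{-2}\log q\rceil,\qquad c=\frac1{q(q+2)} .
$$

Choose $C\ge q+7$, depending only on $\delta$, so large that $B\ge68q^22^R$ for every $\varepsilon\le1/2$.

*Step 1 (construction).* Take disjoint cliques $Q_0,\dots,Q_q$ of size $s$. For each class $i\in\{1,\dots,q\}$, take $g=\lfloor s/(q2^R)\rfloor\ge1$ complete binary trees of height $R$. Call a leaf *balanced* if the path to it from the root has at least $R(1/2-\varepsilon/28)$ left turns.

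Identify every balanced leaf with a node of $Q_0$. Identify every other leaf of a class-$i$ tree with a node of $Q_i$. There are at most $s$ leaves in total, so we can use distinct clique nodes. Each tree has leaves of both kinds, so the graph is connected.

So far there are at most $(q+2)s\le n/q$ nodes. Attach all remaining nodes as degree-one neighbors of the $qg$ roots, as evenly as possible. We call them *sources*, and give each the class of its root. A root receives at most

$$
b:=\frac{2n}{qg}\le\frac{2^{R+2}n}s
$$

sources, so a class has at most $2n/q$. Counting edges gives $s^2\le2m\le(q+1)s^2+2n+4s$, which proves the bounds on $\bar d$.

Define $\mathbf T$ by giving every left tree edge weight $1-\varepsilon$ and all other edges weight $1$.

*Step 2 (where a walk exits).* Start at a source and let $\sigma$ be the first time the walk reaches a leaf. The chain $\mathbf T$ is the network walk with conductances $w_{uv}$ and loops that make the total conductance at $y$ equal to $2d_y$.

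Let $r_j$ be the resistance from the root of a height-$j$ subtree to its leaves. Then $r_0=0$ and $r_j\le(2+r_{j-1})/2$, so $r_j\le2$. Put $\varepsilon'=\varepsilon/(1-\varepsilon)\in[\varepsilon,1]$. Of the current entering a node at height $j$, the fraction that goes left is

$$
\frac{1+r_{j-1}}{2+2r_{j-1}+\varepsilon'}\le\frac12-\frac\varepsilon{14}.
$$

This fraction depends only on $j$. By §A.1, the probability of exiting at a leaf is the current into it, so the turns leading to the exit leaf are independent. Under $\mathbf P$ they are independent and fair.

By Hoeffding's inequality, each of the following fails with probability at most $e^{-R\varepsilon^2/392}\le1/q$: the $\mathbf P$-walk exits into $Q_0$, and the $\mathbf T$-walk from a class-$i$ source exits into $Q_i$.

*Step 3 (when it exits).* For either chain, the resistance from a source to the leaves is at most $3$. The sources and internal nodes of one tree have total degree at most $2b+3\cdot2^R$. By §A.1,

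$$
\mathbb E\sigma\le6(2b+3\cdot2^R)\le66\cdot2^Rn/s .
$$

Let $k_0=\lceil66q2^Rn/s\rceil+q$. Markov's inequality gives $\Pr(\sigma>k_0-q)\le1/q$. Since $s\ge B\sqrt n$, we also have

$$
k_0\le68q2^Rn/s\le\min\{Bn/s,\;s/q\}.
$$

*Step 4 (inside a clique).* Let $U_i$ be uniform on $Q_i$. A node $x\in Q_i$ has degree $s-1$ or $s$. For either chain, its row is therefore within total variation $1/(2s)$ of $\frac12\delta_x+\frac12U_i$. Coupling step by step shows that the law after $j$ steps is within $2^{-j}+j/(2s)$ of $U_i$.

Now apply the strong Markov property at $\sigma$. For every class-$i$ source $u$ and $k_0\le k\le s/q$, the total error is at most $2/q+2^{-q}+1/(2q)$. Hence

$$
\mathrm{TV}(\mathbf P^k_u,U_0)\le4/q,\qquad\mathrm{TV}(\mathbf T^k_u,U_i)\le4/q.\tag{6}
$$

*Step 5 (dispersion).* Two independent uniform nodes are both sources with probability at least $1-2/q$. By (3) and (6), $\mathcal D^{\mathbf P}_{k_0}\le10/q\le\delta$.

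With probability at least $1-4/q$, they are sources of different classes. At $k=\lfloor s/q\rfloor$, their $\mathbf T^k$-rows are then at total variation distance at least $1-8/q$. By (3),

$$
\mathcal D_k^{\mathbf T}\ge1-4/q-4/\sqrt q\ge1-\delta .
$$

Monotonicity extends both bounds to the stated ranges.

To exchange the roles of $\mathbf P$ and $\mathbf T$, attach the unbalanced leaves to $Q_0$ and the balanced leaves of class $i$ to $Q_i$. The argument is otherwise unchanged. ∎

Remark 5.2 follows from (6) by giving the nodes of $Q_i$ the feature $e_i\in\mathbb R^q$ for $i\ge1$, and all other nodes the feature $0$.

### B.3 Theorem 5.3: finite-depth comparison

*Proof.* Let $\mu$ and $\mu'$ be the stationary distributions of $\mathbf T$ and $\mathbf S$. Put $\phi(x)=\sqrt{\mathbf T^t_x}\in\mathbb R^n$ and

$$
\mathcal E_{\mathbf T}(\phi)=\frac12\sum_{x,y}\mu_xT_{xy}\|\phi(x)-\phi(y)\|_2^2=\langle\phi,(\mathbf I-\mathbf T)\phi\rangle_\mu .
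$$

Define $\mathcal E_{\mathbf S}(\phi)$ in the same way, using $\mu'$ and $\mathbf S$.

*Step 1 (from the error to an energy).* We have $1/n\le\bar d\pi_u\le\rho\bar d\mu'_u$. Convexity of $H^2$, the bound $1-\lambda^k\le k(1-\lambda)$ on the spectrum of $\mathbf S$, and (C3) give

$$
\begin{aligned}
\operatorname{err}(\mathbf T^t,\mathbf S^k\mathbf T^t)
&\le\frac1n\sum_{u,y}(\mathbf S^k)_{uy}\|\phi(u)-\phi(y)\|_2^2
\le2\rho\bar d\,\langle\phi,(\mathbf I-\mathbf S^k)\phi\rangle_{\mu'}\\
&\le2\rho\bar dk\,\mathcal E_{\mathbf S}(\phi)\le2\rho\bar dk\,\frac\beta\alpha\,\mathcal E_{\mathbf T}(\phi).
\end{aligned}\tag{7}
$$

*Step 2 (from the energy to information).* Let $(X_j)$ be the stationary $\mathbf T$-chain, and let $I_j=I(X_0;X_j)$ denote mutual information. The Markov property gives

$$
I_j-I_{j+1}=I(X_1;X_{j+1}\mid X_0).
$$

By data processing, these decrements are non-increasing in $j$. Using (3), then the fact that the mean minimizes squared error, and finally (C4), we obtain

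$$
\begin{aligned}
I_t-I_{t+1}&=\sum_{x,y}\mu_xT_{xy}\,\mathrm{KL}(\mathbf T^t_y\,\|\,\mathbf T^{t+1}_x)
\ge\sum_{x,y}\mu_xT_{xy}\|\phi(y)-(\mathbf T\phi)(x)\|_2^2\\
&=\langle\phi,(\mathbf I-\mathbf T^2)\phi\rangle_\mu\ge\mathcal E_{\mathbf T}(\phi).
\end{aligned}\tag{8}
$$

*Step 3 (density limits information).* Fix $j\ge0$. For a non-negative vector $\nu$, define

$$
J(\nu)=\min_{\zeta}\sum_y\nu_y\,\mathrm{KL}(\mathbf T^j_y\,\|\,\zeta),
$$

where $\zeta$ ranges over distributions on $V$. The function $J$ is monotone and positively homogeneous. When $\nu$ is a distribution, $J(\nu)$ is the mutual information across the channel $\mathbf T^j$ with input law $\nu$.

Let $\mathbf N=\mathbf D^{-1}\mathbf A$. Draw $X\sim\pi$, then $Y\sim\mathbf N_X$, then $Z\sim\mathbf T^j_Y$. Condition (C3) gives $\mu_x\mathbf T_x\ge\frac\alpha2\pi_x\mathbf N_x$ entrywise. Hence

$$
I_j-I_{j+1}=\sum_xJ(\mu_x\mathbf T_x)\ge\frac\alpha2I(Y;Z\mid X)\ge\frac\alpha2\bigl(I(Y;Z)-I(X;Y)\bigr).
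$$

The last step uses $I(Y;Z\mid X)=I(Y;Z)-I(X;Z)$ and data processing.

By (C2), $I(Y;Z)=J(\pi)\ge I_j/\rho$. Convexity of $x\log x$ gives $\sum_v\pi_v\log d_v\ge\log\bar d$, so

$$
I(X;Y)=\mathbb E\log\frac{2m}{d_Xd_Y}\le\log\frac n{\bar d}=:\Lambda .
$$

With $\kappa=\alpha/(2\rho)$, these bounds yield $I_{j+1}-\rho\Lambda\le(1-\kappa)(I_j-\rho\Lambda)$. Since $I_0\le\log n$,

$$
I_j\le\rho\Lambda+e^{-\kappa j}\log n.\tag{9}
$$

*Step 4 (conclusion).* Suppose first that $t\ge(2/\kappa)\log n$, and take $j=\lceil t/2\rceil$. Then (9) gives $I_j\le\rho(\Lambda+1)$. Because the decrements are non-increasing,

$$
I_t-I_{t+1}\le\frac{I_j}{t-j+1}\le\frac{2\rho\log(en/\bar d)}t .
$$

Combining this with (2), (7) and (8) proves the theorem in this case.

The function $x\log(en/x)$ increases on $[1,n]$, so $\bar d\log(en/\bar d)\ge\log n$. If $t<(2/\kappa)\log n$, the last term in the theorem therefore exceeds $1$, and the claim is trivial. ∎

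*Proof of Corollary 5.4.* We have $\bar d\log(en/\bar d)\le n$. Theorem 5.3 with $\mathbf S=\mathbf P$ then gives

$$
\tau_{\mathbf T}(\delta')\le\Bigl\lceil\frac{4\rho^2\beta\,n\,\tau_{\mathbf P}(\delta)}{\alpha(\sqrt{\delta'}-\sqrt\delta)^2}\Bigr\rceil .
$$

For the lower bound, apply Theorem 5.1 with threshold $\frac12\min\{\delta,1-\delta'\}$, with $\varepsilon=\min\{1-\alpha,1/2\}$, and with $s=\lfloor cn\rfloor$. ∎

### B.4 Theorem 5.5: stability at all depths

*Proof.* The first inequality is Lemma 4.2. For the second, write $w_{uv}=1-\varepsilon\xi_{uv}$ with $0\le\xi_{uv}\le1$. Apply Lemma A.1 with $\mathbf N=\mathbf D^{-1}\mathbf A$ and $\omega=z\xi$. Then $\mathbf M[0]=\mathbf P$ and $\mathbf M[\varepsilon\xi]=\mathbf T$.

Fix $u$ and $f$ with $|f|\le1$. The polynomial $F(z)=(\mathbf M[z\xi]^kf)(u)$ satisfies $|F(z)-F(0)|\le e+1$ on $|z|\le r$. If $\varepsilon\le r$, the Schwarz lemma gives

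$$
|(\mathbf T^kf)(u)-(\mathbf P^kf)(u)|\le(e+1)\varepsilon/r\le7\varepsilon\sqrt{\log n}.
$$

If $\varepsilon>r$, the same bound holds because the left side is at most $2$. ∎

*Proof of Corollary 5.6.* Let $\mathbf T$ be the $\varepsilon$-damping with $w_{uv}=c_{uv}/(1+\varepsilon)$. Then

$$
\mathbf I-\mathbf W=\operatorname{diag}(\theta)(\mathbf I-\mathbf T),\qquad\theta_u=\frac{(1+\varepsilon)d_u}{\sum_xc_{ux}}\in[1,1+\varepsilon].
$$

Both $\mathbf T$ and $\mathbf W$ satisfy the assumptions of Lemma A.2. For $j\ge k\ge1$, both $(\mathbf T-\mathbf W)\mathbf W^j$ and $(\mathbf T-\mathbf W)\mathbf T^j$ therefore have norm at most $5\varepsilon\sqrt{\log n}/k$. Now use the identity

$$
\mathbf T^k\mathbf W^k-\mathbf W^{2k}=\sum_{i=0}^{k-1}\mathbf T^i(\mathbf T-\mathbf W)\mathbf W^{2k-1-i}
$$

and its analogue with $\mathbf T$ and $\mathbf W$ exchanged. Together with Theorem 5.5, they give

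$$
\max\bigl\{\|\mathbf W^{2k}-\mathbf P^k\mathbf W^k\|_\infty,\ \|\mathbf P^{2k}-\mathbf W^k\mathbf T^k\|_\infty\bigr\}\le12\varepsilon\sqrt{\log n}\le\tfrac18 .
$$

Let $\Delta_{\mathbf M}(k)=\max_{u,v}\mathrm{TV}(\mathbf M^k_u,\mathbf M^k_v)$. By data processing, $\Delta_{\mathbf W}(2k)\le\Delta_{\mathbf P}(k)+1/8$, and likewise with $\mathbf P$ and $\mathbf W$ exchanged.

The function $\Delta_{\mathbf M}$ is submultiplicative. It lies between the worst-start distance to stationarity and twice that distance (Levin and Peres, 2017, §4.4). Thus $\Delta_{\mathbf P}(3t_{\rm mix}(\mathbf P))\le1/8$, and so $\Delta_{\mathbf W}(6t_{\rm mix}(\mathbf P))\le1/4$. The reverse inequality follows in the same way. ∎

### B.5 Theorem 5.7: residual GCN

*Proof of part (i).* The stationary distribution of $\mathbf K$ is proportional to $d_v+1$, so Lemma A.2 applies. By telescoping and (1),

$$
\|\mathbf K^t-\mathbf P^k\mathbf K^t\|_\infty\le k\|(\mathbf I-\mathbf P)\mathbf K^t\|_\infty\le2k\|(\mathbf I-\mathbf K)\mathbf K^t\|_\infty\le\frac{10k\sqrt{\log n}}t .
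$$

Now apply Lemma 4.2. The other direction is proved in the same way. ∎

*Proof of part (ii).* Set $h=4^t$ and $b=\lceil10^4\sqrt t\rceil$.

*Step 1 (construction).* Take layers $L_0,\dots,L_t$, with $|L_i|=2^ih$ for even $i$ and $|L_i|=2^ibh$ for odd $i$. Join consecutive layers completely. Add $3h$ *hubs*, each adjacent to all of $L_0$.

Give each of $h$ hubs its own $bh$ neighbors of degree one. Pair up the other $2h$ hubs, and give each pair its own $bh$ common neighbors of degree two. Call these low-degree nodes *sources* of types 1 and 2.

There are $bh^2$ sources of each type and at most $3h+2^{t+1}bh=o(bh^2)$ other nodes. In particular, $\log n=\Theta(t)$.

*Step 2 (the lazy walk).* Start at a source and let $\sigma$ be the first visit to $L_0$. A move from a hub goes to $L_0$ with probability $1/(b+1)$. Otherwise it goes to a source of the original type.

Under $\mathbf P$, every holding time is geometric with mean $2$. So $\sigma$ has the same law from every source, with mean $4(b+1)$. The entry point is uniform on $L_0$ and independent of $\sigma$. Any two sources can thus be coupled to agree from time $\sigma$ onward, which gives

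$$
\mathcal D_k^{\mathbf P}\le\Pr(\sigma>k)+o(1)\le4(b+1)/k+o(1).
$$

*Step 3 (entry times under $\mathbf K$).* By (1), the holding time at a node of degree $d$ is geometric with mean $2(d+1)/d$. A source visit followed by a hub visit therefore takes mean time $6+o(1)$ for type 1 and $5+o(1)$ for type 2, with bounded variance.

The number of such rounds is geometric with mean $b+1$ and is independent of their durations. By the law of large numbers, $\sigma/b$ converges in law to an exponential variable. Its mean is $6$ for type 1 and $5$ for type 2.

*Step 4 (the layers record the entry time).* Let $Z_j$ be the chain on $\{0,1,\dots\}$ that starts at $0$ and moves as follows. From $0$ it moves up with probability $1/2$. From other states it moves up with probability $2/5$ and down with probability $1/10$. Otherwise it stays.

This chain is transient, so its expected total time at $0$ is $O(1)$. Its drift is $0.3$ away from $0$, and its martingale increments have variance at most $1$. Hence, for $j\le t$,

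$$
\mathbb E|Z_j-0.3j|\le\sqrt t+O(1),\qquad\Pr\bigl(|Z_j-0.3j|\ge0.03b\bigr)\le\tfrac1{300}+o(1).\tag{10}
$$

We have $|L_{i+1}|=4|L_{i-1}|$ for $1\le i<t$, and all layer nodes have degree at least $h$. The transition laws of $Z$ and of the layer index under $\mathbf K$ thus differ by $O(1/h)$ at these indices, and by $O(1/b)$ at index $0$. A walk from a source cannot reach $L_t$ by time $t$.

On $\{\sigma\le t\}$, we can therefore couple the layer index at time $t$ with $Z_{t-\sigma}$, where $Z$ is independent of $\sigma$. The coupling fails with probability $O(t/h+1/b)=o(1)$.

*Step 5 (distinguishing the types).* Let $\Omega$ be the union of the layers $L_i$ with $i\ge0.3(t-6b)$. For large $t$ we have $t>7b$. If $u$ has type 1 and $v$ has type 2, then (10) gives

$$
\mathbf K^t_u(\Omega)\le\Pr\nolimits_u(\sigma\le6.1b)+\tfrac1{300}+o(1),\qquad
\mathbf K^t_v(\Omega)\ge\Pr\nolimits_v(\sigma\le5.9b)-\tfrac1{300}-o(1).
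$$

By Step 3, for large $t$,

$$
\mathrm{TV}(\mathbf K^t_u,\mathbf K^t_v)\ge e^{-61/60}-e^{-59/50}-\tfrac1{150}-o(1)>0.04 .
$$

By (3), these pairs have $H^2\ge8\cdot10^{-4}$. They form a fraction $1/2-o(1)$ of all ordered pairs, so $\mathcal D_t^{\mathbf K}\ge10^{-4}$.

Finally, fix $0<\delta<\delta'<10^{-4}$. On these graphs $\tau_{\mathbf P}(\delta)=O(\sqrt t)$ and $\tau_{\mathbf K}(\delta')>t$, so the delay is $\Omega(\sqrt{\log n})$. Part (i) gives the matching upper bound. ∎

## C Limitations

The results are worst-case statements with unoptimized constants. They do not show that large delays occur on benchmark graphs.

The $\Theta(n)$ law is sharp in the number of nodes. At a prescribed mean degree in the range of Theorem 5.1, our bounds differ by the factor $\log(en/\bar d)$. Theorem 5.3 uses (C4), and we do not prove it under the alternative condition (C4′) of Ed-dib and Aboussalah.

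The residual GCN lower bound is proved only for thresholds below $10^{-4}$, and the upper bound relies on the residual term $\frac12\mathbf I$. Operators that change from layer to layer, such as learned attention, are outside our upper bounds.
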